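# A One-Lemma Proof of the Loading-Space Error Bound for Supervised–Residual Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the main perturbation theorem for Supervised–Residual Dimension Reduction (SRDR), due to Zhong, Xu and Chen (2026, Theorem 3.5). The original proof imports a Wedin-type inequality for the supervised space and a Davis–Kahan inequality for the residual space. Here both spaces are handled by one lemma, proved by evaluating a difference of Gram matrices on a single pair of vectors. Interchanging sample and population and adding the two inequalities produces the population gap directly, so Weyl's inequality is not needed either. The only result assumed beyond elementary norm inequalities is the singular value decomposition. All three bounds are obtained with their original constants, and the sample gaps can be added to the denominators at no extra cost.

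## 1 Introduction

Many dimension-reduction methods estimate a subspace from the leading singular vectors of a sample matrix. Principal component analysis uses the predictor covariance, whereas partial least squares (PLS) can be described through a Krylov matrix (Helland 1988). The stability of PLS has been studied under perturbation of its input matrices (Finocchio and Krivobokova 2023) and under Gaussian noise (Castelli 2026). SRDR applies the two constructions in sequence, extracting principal directions after a block Krylov space has been removed (Zhong et al. 2026). Its main theorem bounds the error of the resulting projectors by the errors in the covariance and cross-covariance.

The classical tools for such bounds are the sin Θ theorems of Davis and Kahan (1970) for eigenspaces and Wedin (1972) for singular subspaces. The usual proof of the first estimates the solution of a Sylvester equation, and that of the second couples two inequalities for the left and right singular subspaces. Both theorems involve a gap between one population value and one sample value, which Weyl's inequality then converts to a population gap (Stewart and Sun 1990; Chen et al. 2021). Zhong et al. (2026) quote both theorems in this converted form.

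Several alternatives to the classical arguments are available. Allen-Zhu and Li (2016, Lemma B.3) give a short proof of the mixed-gap bound for positive semidefinite matrices. Lyu and Wang (2020) derive rectangular bounds from an exact sin Θ formula. Yu et al. (2015) obtain Frobenius-norm bounds with a population gap, and treat rectangular matrices by splitting a difference of Gram matrices into two terms. Taking norms of those terms introduces the largest singular value, so that route does not give the constants required here.

The present proof uses the same splitting, but evaluates it on one pair of vectors before taking norms. The unwanted scale factor then appears on both sides and cancels. Testing an operator identity on an extremal singular pair is also an established device, used for tan Θ bounds by Albeverio and Motovilov (2012) and Motovilov (2015). Combined with a symmetrization, these two ideas reduce both SRDR blocks to one scalar calculation.

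Section 2 defines the estimator and Section 3 states the results. The complete proof of the main theorem is in Appendix A.2.

## 2 Methods

### 2.1 Problem setup

Let $\Sigma\in\mathbb R^{p\times p}$ be the predictor covariance and $C\in\mathbb R^{p\times q}$ the cross-covariance between predictors and response features. For centered data matrices $X_c\in\mathbb R^{n\times p}$ and $H\in\mathbb R^{n\times q}$, their estimates are

$$\widehat\Sigma=X_c^\top X_c/n,\qquad \widehat C=X_c^\top H/n.$$

The Krylov order $a\ge1$, residual budget $b\ge1$ and tolerance $\tau\in(0,1)$ are fixed. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. All projectors are orthogonal.

For a matrix $M$ with $p$ rows, let $s_1(M)\ge\cdots\ge s_p(M)$ be the square roots of the eigenvalues of $MM^\top$. Put $s_{p+1}(M)=0$ and

$$g_d(M)=s_d(M)-s_{d+1}(M)\ge0.$$

A *leading rank-$d$ projector* of $M$ projects onto the span of $d$ orthonormal eigenvectors of $MM^\top$ belonging to its $d$ largest eigenvalues. Ties may be broken arbitrarily. If $M$ is positive semidefinite, the $s_j(M)$ are its eigenvalues, and $d$ leading eigenvectors of $M$ define such a projector.

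### 2.2 Supervised and residual subspaces

The population and sample Krylov matrices are

$$K_a=[C,\Sigma C,\ldots,\Sigma^{a-1}C],\qquad \widehat K_a=[\widehat C,\widehat\Sigma\widehat C,\ldots,\widehat\Sigma^{a-1}\widehat C].$$

Let $P_{\rm sup}$ project onto $\operatorname{col}(K_a)$. Let $\widehat P_{\rm sup}$ project onto the span of the left singular vectors of $\widehat K_a$ whose singular values exceed $\tau s_1(\widehat K_a)$. With $R=I-P_{\rm sup}$ and $\widehat R=I-\widehat P_{\rm sup}$, the residual covariances are

$$\Sigma_{\rm res}=R\Sigma R,\qquad \widehat\Sigma_{\rm res}=\widehat R\widehat\Sigma\widehat R.$$

The projectors $P_{\rm res}$ and $\widehat P_{\rm res}$ retain those of the $b$ leading eigenvectors of these matrices whose eigenvalues exceed $0$ and $\tau\|\widehat\Sigma\|$, respectively. The final projectors are

$$P(a,b)=P_{\rm sup}+P_{\rm res},\qquad \widehat P(a,b)=\widehat P_{\rm sup}+\widehat P_{\rm res}.$$

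Write $d_{\rm sup}$ and $d_{\rm res}$ for the ranks of $P_{\rm sup}$ and $P_{\rm res}$. The rank of a block is *stable* when its sample and population projectors have equal rank. This allows $\widehat K_a$ itself to have larger rank than $K_a$.

## 3 Theoretical Properties

### 3.1 Exact geometry and primal–dual equivalence

Two algebraic results precede the main theorem in Zhong et al. (2026, Proposition 3.2 and Theorem 3.3). They are included for completeness, with no claim of novelty.

Put $G=X_cX_c^\top/n$ and $U_a=[H,GH,\ldots,G^{a-1}H]$. The dual construction has two stages.

1. Retain the orthonormal eigenvectors $w$ of $U_a^\top GU_a/n$ whose eigenvalues $\lambda$ exceed $\tau^2$ times the largest one. Each gives a supervised loading $X_c^\top U_aw/(n\sqrt\lambda)$. Let $T$ be $X_c$ times the matrix of these loadings.
2. Retain those of the $b$ leading orthonormal eigenvectors $w$ of $G-TT^\top/n$ whose eigenvalues $\lambda$ exceed $\tau\|G\|$. Each gives a residual loading, namely the component of $X_c^\top w/\sqrt{n\lambda}$ orthogonal to the supervised loadings.

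**Proposition 3.1** (Orthogonality and duality). *The supervised and residual spaces are orthogonal, both in the population and in the sample. The dual construction gives the projectors $\widehat P_{\rm sup}$, $\widehat P_{\rm res}$ and $\widehat P(a,b)$, and hence the same score spaces. If the budget $b$ splits a repeated eigenvalue, the tie is understood to be broken in the same way in both constructions.*

Appendix A.1 contains the verification.

### 3.2 Perturbation of the loading space

Suppose that $d_{\rm sup},d_{\rm res}\ge1$ and $\max\{\|\Sigma\|,\|\widehat\Sigma\|\}\le L$. The input errors and population gaps are

$$\varepsilon_\Sigma=\|\widehat\Sigma-\Sigma\|,\qquad \varepsilon_C=\|\widehat C-C\|,$$

$$\delta_{\rm sup}=s_{d_{\rm sup}}(K_a)>0,\qquad \delta_{\rm res}=g_{d_{\rm res}}(\Sigma_{\rm res}).$$

As in Zhong et al. (2026), assume that $\delta_{\rm res}>0$ and set

$$\varepsilon_K=\Big(\sum_{j=0}^{a-1}L^{2j}\Big)^{1/2}\varepsilon_C+\|C\|\Big(\sum_{j=1}^{a-1}j^2L^{2j-2}\Big)^{1/2}\varepsilon_\Sigma,$$

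$$\eta_{\rm sup}=\frac{2\varepsilon_K}{\delta_{\rm sup}},\qquad \varepsilon_{\rm res}=\varepsilon_\Sigma+2\|\Sigma\|\eta_{\rm sup}.$$

The sample gaps $\widehat\delta_{\rm sup}=g_{d_{\rm sup}}(\widehat K_a)$ and $\widehat\delta_{\rm res}=g_{d_{\rm res}}(\widehat\Sigma_{\rm res})$ are nonnegative by definition. Nothing further is assumed about them.

**Theorem 3.2** (Loading-space error). *If the supervised rank is stable, then*

$$\|\widehat P_{\rm sup}-P_{\rm sup}\|\le\frac{2\varepsilon_K}{\delta_{\rm sup}+\widehat\delta_{\rm sup}}\le\eta_{\rm sup}.\tag{1}$$

*If the residual rank is also stable, then*

$$\|\widehat P_{\rm res}-P_{\rm res}\|\le\frac{2\varepsilon_{\rm res}}{\delta_{\rm res}+\widehat\delta_{\rm res}}\le\frac{2\varepsilon_{\rm res}}{\delta_{\rm res}}\tag{2}$$

*and*

$$\|\widehat P(a,b)-P(a,b)\|\le\eta_{\rm sup}+\frac{2\varepsilon_{\rm res}}{\delta_{\rm res}}.\tag{3}$$

The rightmost bounds are exactly the three conclusions of Theorem 3.5 of Zhong et al. (2026). The middle bounds in (1) and (2) are smaller by a factor close to two when the sample gaps are close to the population gaps. The proof is in Appendix A.2.

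*Remark 3.3* (Hypotheses). The original statement also assumes $\varepsilon_K<\delta_{\rm sup}/2$ and $\varepsilon_{\rm res}<\delta_{\rm res}/2$. Neither condition enters the proof, although the corresponding rightmost bound is uninformative when it fails. A block that is empty in both sample and population has zero error. In that case the proof applies with $\eta_{\rm sup}=0$ for an empty supervised block, and without the residual term for an empty residual block.

## 4 Discussion

The simplification lies in the passage from matrix errors to projector errors. The original proof makes this passage with two imported theorems, each incorporating a bound on the movement of the spectrum. Substituting short special-case proofs, such as that of Allen-Zhu and Li (2016) for the residual block, would still leave two subspace arguments together with Weyl's inequality. Here the single identity (5) serves both blocks. It requires no matrix inverse, no right singular subspace of the Krylov matrices, and no perturbation bound for eigenvalues or singular values.

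The contribution is the proof. The inequality of Lemma A.1 can also be obtained by adding the two known forms of Wedin's bound, which appear together in Lyu and Wang (2020, Section 3.2). Identity (4) is a standard fact about projectors of equal rank (Stewart and Sun 1990). The estimates for $\widehat K_a-K_a$ and $\widehat\Sigma_{\rm res}-\Sigma_{\rm res}$ define the constants in the theorem and are due to Zhong et al. (2026). The first is obtained here by a one-step recursion in place of their telescoping sum, and the second by their three-term expansion. All of these facts are proved below.

The result remains deterministic and conditional on rank stability. It does not address the cross-validated choice of $(a,b)$ or the size of $\varepsilon_\Sigma$ and $\varepsilon_C$ under a sampling model.

## Appendix A Technical results and proofs

### A.1 Proof of the exact results

*Proof of Proposition 3.1.* An eigenvector of $R\Sigma R$ with positive eigenvalue lies in $\operatorname{col}(R)$. The same holds with hats, which proves orthogonality.

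For any matrix $M$ and $\lambda>0$, the singular value decomposition shows that $w\mapsto Mw/\sqrt\lambda$ maps the $\lambda$-eigenspace of $M^\top M$ isometrically onto that of $MM^\top$. Since $\widehat\Sigma X_c^\top=X_c^\top G$, we have $\widehat K_a=X_c^\top U_a/n$. The first dual stage is therefore this map for $M=\widehat K_a$, where $M^\top M=U_a^\top GU_a/n$. The second is this map for $M=\widehat RX_c^\top/\sqrt n$, where $M^\top M=G-TT^\top/n$ and $MM^\top=\widehat\Sigma_{\rm res}$. The thresholds agree because the first-stage eigenvalues are squared singular values and $\|G\|=\|\widehat\Sigma\|$. □

### A.2 Proof of the perturbation theorem

**Lemma A.1** (Two-gap inequality). *Let $M,\widehat M\in\mathbb R^{p\times m}$ have leading rank-$d$ projectors $P,\widehat P$, where $1\le d\le p$. Then*

$$\{g_d(M)+g_d(\widehat M)\}\,\|P-\widehat P\|\le2\|M-\widehat M\|.$$

*Proof.* Put $t=\|P-\widehat P\|$ and $E=M-\widehat M$. We may assume $t>0$. First,

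$$t=\|(I-\widehat P)P\|=\|(I-P)\widehat P\|.\tag{4}$$

Indeed, let $Q,\widehat Q\in\mathbb R^{p\times d}$ be orthonormal bases of the two ranges. By Pythagoras, each of the last two norms has square $1-c^2$, where $c$ is the least singular value of the square matrix $\widehat Q^\top Q$ and of its transpose. Thus $(P-\widehat P)^2=P(I-\widehat P)P+(I-P)\widehat P(I-P)$ is block diagonal with both blocks of norm $1-c^2$, which gives (4).

Choose unit singular vectors $u,v$ with $(I-\widehat P)Pu=tv$ and $P(I-\widehat P)v=tu$. Then $u\in\operatorname{col}(P)$ and $v\in\ker(\widehat P)$, so

$$Pv=tu,\qquad (I-\widehat P)u=tv,$$

$$\alpha:=\|M^\top u\|\ge s_d(M),\qquad \beta:=\|\widehat M^\top v\|\le s_{d+1}(\widehat M).$$

Since $MM^\top u\in\operatorname{col}(P)$, its inner product with $v$ equals that with $Pv$, namely $t\alpha^2$. Since $\widehat M\widehat M^\top v\in\ker(\widehat P)$, its inner product with $u$ equals that with $(I-\widehat P)u$, namely $t\beta^2$. Hence

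$$t(\alpha^2-\beta^2)=v^\top(MM^\top-\widehat M\widehat M^\top)u=v^\top(EM^\top+\widehat ME^\top)u.\tag{5}$$

The right side is at most $\|E\|(\alpha+\beta)$. Cancelling gives $t(\alpha-\beta)\le\|E\|$, which is also true if $\alpha=\beta=0$. Therefore

$$t\{s_d(M)-s_{d+1}(\widehat M)\}\le\|E\|.$$

Interchanging $(M,P)$ and $(\widehat M,\widehat P)$ gives $t\{s_d(\widehat M)-s_{d+1}(M)\}\le\|E\|$. The sum of these two inequalities is the assertion. □

*Proof of Theorem 3.2.* Let $D_j=\widehat\Sigma^j\widehat C-\Sigma^jC$. Then $\|D_0\|=\varepsilon_C$ and $D_{j+1}=\widehat\Sigma D_j+(\widehat\Sigma-\Sigma)\Sigma^jC$, so induction gives

$$\|D_j\|\le L^j\varepsilon_C+jL^{j-1}\|C\|\varepsilon_\Sigma\qquad(j\ge1).$$

By the triangle inequality in $\mathbb R^a$,

$$\|\widehat K_a-K_a\|=\Big\|\sum_{j=0}^{a-1}D_jD_j^\top\Big\|^{1/2}\le\Big(\sum_{j=0}^{a-1}\|D_j\|^2\Big)^{1/2}\le\varepsilon_K.$$

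Because $K_a$ has rank $d_{\rm sup}$, we have $g_{d_{\rm sup}}(K_a)=\delta_{\rm sup}$. By rank stability, $P_{\rm sup}$ and $\widehat P_{\rm sup}$ are leading rank-$d_{\rm sup}$ projectors of $K_a$ and $\widehat K_a$. Lemma A.1 gives (1).

Next, (1) gives $\|\widehat R-R\|\le\eta_{\rm sup}$, and $\|R\|,\|\widehat R\|\le1$. Consequently,

$$\widehat\Sigma_{\rm res}-\Sigma_{\rm res}=\widehat R(\widehat\Sigma-\Sigma)\widehat R+(\widehat R-R)\Sigma\widehat R+R\Sigma(\widehat R-R)$$

has norm at most $\varepsilon_\Sigma+2\|\Sigma\|\eta_{\rm sup}=\varepsilon_{\rm res}$. Both residual covariances are positive semidefinite, so by rank stability $P_{\rm res}$ and $\widehat P_{\rm res}$ are leading rank-$d_{\rm res}$ projectors of them. Lemma A.1 gives (2), and (3) follows from (1), (2) and the triangle inequality. □
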